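\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\psitilde}{\widetilde{\psi}}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{The price of non-convexity: RIPless recovery for the analysis formulation of $\ell^p$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A fixed $s$-sparse vector in $\R^n$ is recovered by $\ell^1$-minimization from $O(s\log n)$ random incoherent measurements, although the restricted isometry property (RIP) can require order $s\log s\log n$. Ma asked for such a RIPless theory for the analysis formulation of $\ell^p$-minimization. We show that for $p<1$ there is none at the $\ell^1$ rate. For every $0\le p<1$, recovering one fixed Dirac comb from noiseless Walsh--Hadamard samples requires at least order $s\log n\,(\log s)^{(1-p)/(2-p)}$ of them. Every other concave penalty that is not comparable to the absolute value also misses the $\ell^1$ rate. On the positive side, we prove a recovery theorem for arbitrary frames that applies below the RIP threshold, and we show that its noise amplification is of optimal order. In particular, for $0<p<1$ the stable recovery of a single signal has worst-case sample complexity $\Theta(s\log s\log n)$, the same as the RIP.
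\end{abstract}

\section{Introduction}

Let $x\in\R^n$ be an unknown signal, observed through
\[
 y=Ax+e,\qquad \|e\|_2\le\eps,
\]
where $A\in\R^{m\times n}$ has few rows. Suppose that $x$ has few significant coefficients in a frame $\Psi=(\psi_\lambda)_{\lambda\le N}$. The \emph{analysis formulation of $\ell^p$-minimization} estimates $x$ by a solution of
\begin{equation}
 \min_z\|\Psi z\|_p^p\quad\text{subject to}\quad\|y-Az\|_2\le\eps,
 \tag{$\mathrm P_p$}\label{P}
\end{equation}
where $\Psi z=(\langle z,\psi_\lambda\rangle)_\lambda$ and $0\le p\le1$. For $p=0$ the objective is the number of non-zero coefficients.

The problem is convex only for $p=1$. One accepts the difficulties of $p<1$ in the hope of saving measurements, since the objective is then closer to sparsity itself. Ma \cite{Ma} studied the stability of \eqref{P} for non-tight frames under a restricted isometry assumption. In \cite[Section 6]{Ma} he asked for a \emph{RIPless} theory of \eqref{P}, like the one that Cand\`es and Plan \cite{CP} built for basis pursuit. Such a theory concerns one fixed signal and a random matrix. We answer this question, and we find that in this setting non-convexity can increase the number of measurements by an unbounded factor.

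\subsection{Overview of related work}

\subsubsection*{Uniform recovery}

For an orthonormal basis, if $\ell^1$-minimization recovers \emph{all} $s$-sparse signals, then so does $\ell^p$-minimization for every $p<1$ \cite{GN}. For Gaussian matrices, small $p$ improves the dependence on the dimension; see \cite{CS}, and \cite{LL} for frames. Uniform guarantees for frames usually rest on the $\Psi$-RIP of \cite{CENR}, which was established for structured measurements in \cite{KNW}.

For random rows of a Fourier or Hadamard matrix, Haviv and Regev \cite{HR} proved the RIP with $O(s\log^2s\log n)$ rows. Burstein, Iosevich and Krause \cite{BIK1} recently saved one logarithm. B{\l}asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR} showed that Hadamard matrices need order $s\log s\log(n/s)$ random rows, because otherwise \emph{some} sparse vector lies in the kernel. That vector depends on the rows, so their theorem does not obstruct the recovery of a fixed signal.

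\subsubsection*{Recovery of a fixed signal for $\ell^1$}

Let the rows of $A$ be proportional to independent copies of an isotropic vector $a$ with $\|a\|_\infty^2\le\mu$. By \cite[Theorem 1.1]{CP}, a fixed $s$-sparse vector is the unique $\ell^1$-minimizer with probability at least $1-5/n-e^{-b}$ once
\begin{equation}\label{eq:CP}
 m\ge C(1+b)\mu s\log n .
\end{equation}
There are extensions to anisotropic measurements and to frames \cite{KG,Poon,AS}. They rely on dual certificates, and hence on convexity.

\subsubsection*{Recovery of a fixed signal for $\ell^p$}

The closest result is due to Wang, Xu and Tang \cite{WXT}, who showed that $\ell^p$-minimization can be worse than $\ell^1$-minimization on a fixed support and sign pattern. For Gaussian matrices with $m/n\to1$, the recoverable fraction $s/n$ is $2/3$ for $p<1$ and $1$ for $p=1$. This is a constant factor. We know of no earlier separation of the orders of the sample complexities in this direction, and of no guarantee for $p<1$ with bounded orthonormal measurements below the RIP threshold.

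\subsection{Contribution}

Throughout the paper we write
\[
 \theta=\frac{2(1-p)}{2-p}\in[0,1].
\]
\begin{itemize}
\item[--] \emph{The rate \eqref{eq:CP} is false for every $p<1$.} With up to $c\,s\log n\,(\log s)^{\theta/2}$ noiseless Walsh--Hadamard samples, the Dirac comb does not solve \eqref{P} (Theorem \ref{thm:fail}). In particular, basis pursuit can return the true signal when sparser solutions exist. A concave penalty can attain \eqref{eq:CP} only if it is comparable to the absolute value (Corollary \ref{cor:penalty}).
\item[--] \emph{A RIPless theory holds at a higher rate.} It covers arbitrary frames and needs neither identifiable duals nor a localization factor (Theorem \ref{thm:upper}). For an orthonormal basis and bounded $\mu$ it uses $o(s\log s\log n)$ measurements for each $p>0$, and $O(s\log n\,(\log s)^\theta)$ if $\log\log n\lesssim\log s\le(\log n)^{1/3}$.
\item[--] \emph{Its error bound is sharp} for every signal whose non-zero Walsh coefficients have equal modulus (Theorem \ref{thm:sharp}). As a result, for $0<p<1$, stability with bounded constants costs as much for one signal as the RIP does (Corollary \ref{cor:jump}).
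\end{itemize}
The results on stability are sharp up to constants. For noiseless Walsh--Hadamard samples, our exponents $\theta/2$ and $\theta$ differ by a factor of two, and we do not close this gap.

\subsection{Outline}

Section \ref{sec:results} states the results and Section \ref{sec:proofs} proves them. Section \ref{sec:discussion} lists open questions. The random matrix estimate behind the upper bounds is proved in the appendix.

\subsubsection*{Notation}

The letters $c,C$ denote positive absolute constants that may change from line to line, and a subscript indicates a dependence. We write $a\asymp b$ if $ca\le b\le Ca$. For an index set $S$, the restrictions of a vector $h$ and of the analysis operator to $S$ are $h_S$ and $\Psi_S$. Since $1=(1-\theta)/p+\theta/2$ for $0<p\le1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \|h\|_1\le\|h\|_p^{1-\theta}\|h\|_2^\theta .
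\end{equation}
We also use the identities $(1/p-1)(1-\theta)=\theta/2$ and $(1/p-1/2)\theta=1/p-1$.

\section{$\ell^p$-minimization without the RIP}\label{sec:results}

\subsection{The measurement model}

Let $a_1,\dots,a_m$ be independent copies of a random vector $a$ with $\E\langle a,z\rangle^2=\|z\|_2^2$ for all $z$, and let
\[
 Az=m^{-1/2}(\langle a_i,z\rangle)_{i\le m}.
\]
Let $(\psitilde_\lambda)$ be any dual frame of $\Psi$, so that $z=\sum_\lambda\langle z,\psi_\lambda\rangle\psitilde_\lambda$. Fix a set $S$ of $s\ge1$ indices. After rescaling the frame we may assume
\begin{equation}\label{eq:norm}
 \|\Psi_S\|\le1,\qquad\|\Psi\|^2\le\kappa,\qquad\kappa\ge1 .
\end{equation}
The \emph{coherence} is a number $\mu$ such that almost surely
\begin{equation}\label{eq:coh}
 \langle a,\psitilde_\lambda\rangle^2\le\mu\quad(\lambda\le N),
 \qquad
 \langle a,\psi_\lambda\rangle^2\le\mu\quad(\lambda\in S).
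\end{equation}
For a Parseval frame one can take $\kappa=1$ and $\psitilde_\lambda=\psi_\lambda$. For an orthonormal basis this is the model of \cite{CP}. We assume $m\le N$, fix a failure probability $0<\gamma\le1/2$, and put
\[
 L_m=\log(8m/\gamma),\qquad L_N=\log(8N/\gamma).
\]

\begin{example}[The Walsh model]
Let $n=2^d$. Signals are real functions on $\F_2^d$, with the inner product of the uniform probability measure. The $i$-th measurement evaluates the signal at a uniformly random point $X_i$, and $\Psi$ is the basis of characters. Then $\mu=\kappa=1$, and \eqref{P} is ordinary $\ell^p$-minimization with $m$ random rows of the Hadamard matrix.

In this model we always assume
\[
 s=2^u,\qquad d\le s\le n^{1/8},\qquad\gamma=1/s .
\]
\emph{With high probability} means with probability tending to one as $d\to\infty$. The indicator of a subspace of index $k$ has exactly $k$ non-zero Walsh coefficients, all equal to $1/k$. The \emph{Dirac comb} is the $s$-sparse signal
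\[
 \one_V,\qquad V=\{\xi\in\F_2^d:\xi_1=\dots=\xi_u=0\}.
\]
The rate \eqref{eq:CP} is now of order $sd$, and the RIP threshold is of order $sud$.
\end{example}

\subsection{Failure of exact recovery}

\begin{theorem}\label{thm:fail}
In the Walsh model let $0\le p<1$ and
\[
 m\le2^{-12}\,s\,d\,u^{(1-p)/(2-p)} .
\]
Then with high probability, uniformly in $p$, the Dirac comb is not a solution of \eqref{P} for $y=A\one_V$ and $\eps=0$.
\end{theorem}

By \eqref{eq:CP}, basis pursuit recovers the same signal with high probability as soon as $m/(sd)\to\infty$. The phenomenon is not special to power functions.

\begin{cor}\label{cor:penalty}
Let $\rho\not\equiv0$ be concave and non-decreasing on $[0,\infty)$, with $\rho(0)=0$. In the Walsh model, consider the minimization of $\sum_\lambda\rho(|(\Psi z)_\lambda|)$ subject to $Az=Ax$.
\begin{itemize}
\item[i)] Suppose that $\rho(\tau)/\tau$ does not lie between two positive constants on $(0,\infty)$. Then for every fixed $r\ge1$ there is a deterministic multiple $x$ of the comb which, with high probability, is not a minimizer when $m\le rsd$.
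\item[ii)] Otherwise, if $u\le d^{1/3}$ and $m=\lceil C_\rho sd\rceil$, then any fixed $s$-sparse signal is the unique minimizer with high probability.
\end{itemize}
\end{cor}

Part i) covers the log-sum penalty behind reweighted $\ell^1$-minimization, and all bounded concave penalties, such as capped $\ell^1$, SCAD and MCP.

\subsection{A substitute for the restricted isometry property}

We replace the RIP by two inequalities. Put
\begin{equation}\label{eq:tbeta}
 t=\sqrt{\frac{\mu L_mL_N}{m}},\qquad
 \beta=\frac1{\sqrt{L_m}}+\sqrt{\frac{\mu sL_m}{m}}\,\log L_m .
\end{equation}

\begin{prop}\label{prop:iso}
Assume \eqref{eq:norm}, \eqref{eq:coh} and $m\ge\mu sL_m\log^2L_m$, so that $\beta\le2$. With probability at least $1-\gamma$, all $z$ satisfy
\begin{align}
 \|z\|_2&\le C_0\big(\|Az\|_2+t\|\Psi z\|_1\big),\label{eq:global}\\
 \|\Psi_Sz\|_2&\le C_0\big(\|Az\|_2+\beta t\|\Psi z\|_1\big),\label{eq:local}
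\end{align}
where $C_0\ge1$ is an absolute constant.
\end{prop}

Inequality \eqref{eq:global} is a one-sided version for frames of the result of \cite{BIK1}, and we prove it by their method. The additional ingredient is \eqref{eq:local}, a relative of the weak RIP of \cite[Theorem 2.7]{CP}. Below the RIP threshold there may be sparse vectors that $A$ does not see. The small factor $\beta$ says that they have little mass on a set $S$ chosen in advance.

\subsection{Stability for arbitrary frames}

\begin{theorem}\label{thm:upper}
Let $0<p\le1$. Assume \eqref{eq:norm}, \eqref{eq:coh} and
\begin{equation}\label{eq:H}
 m\ge C\mu sL_N\max\Big\{(\kappa L_m)^\theta,\
 \kappa^{1-p}L_m\Big(\frac{\log^2L_m}{L_N}\Big)^{p/2}\Big\}.
\end{equation}
With probability at least $1-\gamma$ the following holds for all $x$, all $\eps\ge0$ and all $y$ with $\|y-Ax\|_2\le\eps$. Every solution $x^*$ of \eqref{P} satisfies
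\begin{align}
 \|x-x^*\|_2&\le C^{1/p}\,\omega^{1/p-1/2}\,\Delta,\label{eq:err2}\\
 \|\Psi(x-x^*)\|_q&\le C^{1/p}\sqrt\kappa\,\omega^{1/p-1/q}\,s^{1/q-1/2}\,\Delta
 \qquad(p\le q\le2),\label{eq:errq}
\end{align}
where
\[
 \Delta=\eps+\frac{\|\Psi_{S^c}x\|_p}{s^{1/p-1/2}},\qquad
 \omega=\max\Big\{1,\frac{\kappa\mu sL_mL_N}{m}\Big\}.
\]
If $p=0$, $\eps=0$ and \eqref{eq:H} holds, then with the same probability every $x$ with $\Psi_{S^c}x=0$ is the unique solution.
\end{theorem}

For a given signal one takes $S$ to index its $s$ largest coefficients. Then \eqref{eq:err2} has the form of the stability estimate in \cite{Ma}, up to the power of $\omega$. The number $\omega$ is the factor by which $m$ falls short of the RIP rate. Sparsity enters \eqref{eq:H} only through $\mu s$. For a Parseval frame with $\mu\asymp n/N$ this is the sparsity divided by the redundancy, so the theorem can apply even when $s>n$.

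In the Walsh model, \eqref{eq:H} holds with $m=o(sud)$ for every fixed $p>0$. If $u\le d^{1/3}$, the first term of the maximum dominates up to a constant. In that range, the number of samples needed for exact recovery of the worst fixed $s$-sparse signal lies between
\begin{equation}\label{eq:window}
 c\,sd\,u^{\theta/2}\qquad\text{and}\qquad C\,sd\,u^{\theta}.
\end{equation}
The constants do not depend on $p$. Hence the rate $O(s\log n)$ holds there if and only if $(1-p)\log\log s$ stays bounded.

\begin{rem}
Theorem \ref{thm:upper} also holds over $\mathbb C$. Apply Proposition \ref{prop:iso} in $\R^{2n}$ to the frame $(\psi_\lambda,\mathrm i\psi_\lambda)_\lambda$ and the sensing vector $\sqrt2\zeta a$, with an independent $\zeta$ uniform on $\{1,\mathrm i\}$. The resulting measurements have norm at most $\sqrt2\|Az\|_2$. Thus \eqref{eq:global} and \eqref{eq:local} follow with a larger $C_0$, and they are all that the proof uses about $A$.
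\end{rem}

\subsection{Optimality}

The powers of $\omega$ cannot be improved, whatever the support and the signs of the signal.

\begin{theorem}\label{thm:sharp}
In the Walsh model let $0<p<1$ and $1\le q\le2$, and let $m\le sud/256$ satisfy \eqref{eq:H}. Let $x$ be any fixed signal with exactly $s$ non-zero coefficients, all of modulus $s^{-1/2}$, and let $\eps=2$. With high probability there is $e$ with $\|e\|_2=\eps$ such that every solution $x^*$ of \eqref{P} for $y=Ax+e$ satisfies
\[
 \|\Psi(x-x^*)\|_q\ge\big(c_p\,\omega^{1/p-1/q}-1\big)s^{1/q-1/2}.
\]
\end{theorem}

We call the recovery of an $s$-sparse signal $x$ \emph{$\ell^q$-stable with constant $D$} if
\[
 \|\Psi(x-x^*)\|_q\le D\,s^{1/q-1/2}\eps
\]
for all $\eps\ge0$, all $y$ with $\|y-Ax\|_2\le\eps$ and all solutions $x^*$ of \eqref{P}.

\begin{cor}\label{cor:jump}
In the Walsh model, each of the following holds with high probability.
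\begin{itemize}
\item[i)] Let $0<p<1$ and $1\le q\le2$. For $m=\lceil Csud\rceil$, the recovery of any fixed $s$-sparse signal is $\ell^q$-stable with constant $C^{1/p}$. For any fixed $D$ and $m\le c_{p,D}\,sud$, the recovery of the comb is not $\ell^q$-stable with constant $D$.
\item[ii)] Let $p=1$ and $u\le d^{1/3}$. For $m=\lceil Csd\rceil$, the recovery of any fixed $s$-sparse signal is $\ell^1$-stable with constant $C$. For $m\le sd/8$, the recovery of the comb is not $\ell^1$-stable with any constant.
\end{itemize}
\end{cor}

In the range of ii), the sample complexity of $\ell^1$-stable recovery therefore jumps from $\Theta(s\log n)$ at $p=1$ to $\Theta(s\log s\log n)$ for every $0<p<1$.

Finally, condition \eqref{eq:H} is optimal in two respects even without noise.

\begin{prop}\label{prop:examples}
Take the measurements of the Walsh model, and let $\eps=0$.
\begin{itemize}
\item[i)] For every power of two $\kappa\le s$ there is a basis satisfying \eqref{eq:norm} and \eqref{eq:coh} with $\mu=1$ and $\Psi_{S^c}\one_V=0$, with the following property. If $0\le p<1$ and $m\le s\kappa^\theta/5$, then with probability at least $1-2\exp(-\kappa^\theta/15)$ the comb does not solve \eqref{P}.
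\item[ii)] For even $u$ there are an orthonormal basis with $\mu\le4$ and an $s$-sparse signal which, for $m\le sud/256$, is with high probability not a sparsest solution.
\end{itemize}
\end{prop}

By i), the exponent $\theta$ of $\kappa$ is optimal. For $\kappa=s=n^{1/8}$, $\ell^p$-minimization needs at least order $s^{1+\theta}$ samples, while $O(s\log^2s)$ suffice for $p=1$ by Theorem \ref{thm:upper}. So for non-tight frames the price of non-convexity can be polynomial. By ii), Theorem \ref{thm:upper} is sharp up to a constant at $p=0$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:fail}}

With $rsd$ samples, about $rd$ fall into $V$. A subspace can be made to contain $d/4$ of them and still be free enough to avoid all other samples, even when its index is only of order $rs/u$. About $r$ such subspaces reproduce the data, and together they are cheaper than the comb.

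The first lemma is a quantitative form, for independent samples, of the second moment argument in \cite{BLLMR}.

\begin{lemma}\label{lem:avoid}
Let $1/8\le r\le u/256$, and let $k$ be the power of two with
\begin{equation}\label{eq:k}
 64rs/u\le k<128rs/u .
\end{equation}
Take $M\le rsd$ independent uniform points in $\F_2^{d'}$, where $d'\ge d/2$. With probability at least $1-2n^{-1/8}$, some subspace of index $k$ contains none of them.
\end{lemma}

\begin{proof}
Write $k=2^\nu$. We have $\sqrt s\le k<s/2$, so $\nu\ge u/2$ and $M\le k\nu d/32$. Let $Z$ count the $\nu$-dimensional subspaces $W$ for which $W^\perp$ contains no point. Each $W$ is counted with probability $(1-1/k)^M$. If $\dim(W\cap W')=j$, both are counted with probability $(1-2/k+2^j/k^2)^M$. Divided by $(1-1/k)^{2M}$, this equals
\[
 \Big(1+\frac{2^j-1}{(k-1)^2}\Big)^M\le\exp\Big(\frac{2Mj}{k\nu}\Big)\le e^{jd/16}\le n^{j/8},
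\]
where we used the convexity bound $(2^j-1)/(2^\nu-1)\le j/\nu$.

A uniformly random $W'$ contains $j$ given independent vectors with probability at most $(k2^{-d'})^j$. So the fraction of pairs with $\dim(W\cap W')\ge j$ is at most $(k^22^{-d'})^j\le n^{-j/4}$. Chebyshev's inequality gives
\[
 \mathbb P(Z=0)\le\frac{\E Z^2}{(\E Z)^2}-1\le\sum_{j\ge1}n^{-j/8}\le2n^{-1/8}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rival}
Let $r,k$ be as in Lemma \ref{lem:avoid}, and let $m\le rsd$. With high probability there is a sum $z$ of at most $\lceil8r\rceil$ indicators of subspaces of index $k$ such that $Az=A\one_V$.
\end{lemma}

\begin{proof}
Write $X_i=(X_i',X_i'')\in\F_2^u\times\F_2^{d-u}$. By Chernoff's inequality, the set $I=\{i:X_i'=0\}$ has at most $2rd$ elements with probability at least $1-e^{-rd/3}$. Condition on such values of the $X_i'$, and split $I$ into at most $\lceil8r\rceil$ groups of size at most $\lceil d/4\rceil$.

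Fix a group $J$ and condition also on $(X_i'')_{i\in J}$. The quotient
\[
 Q=\F_2^{d-u}/\operatorname{span}\{X_i'':i\in J\}
\]
has dimension at least $d/2$. The images in $Q$ of the $X_i''$ with $i\notin J$ are independent and uniform. By Lemma \ref{lem:avoid}, with probability at least $1-2n^{-1/8}$ they all avoid some subspace of index $k$. Its preimage $H_J\subset\F_2^d$ has index $k$, and $X_i\in H_J$ holds exactly for $i\in J$. Take a union bound over the groups and set $z=\sum_J\one_{H_J}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Apply Lemma \ref{lem:rival} with $r=\max\{1/8,2^{-12}u^{\theta/2}\}$, which is at most $u/256$ for large $d$. Since $\|\cdot\|_p^p$ is subadditive,
\[
 \frac{\|\Psi z\|_p^p}{\|\Psi\one_V\|_p^p}\le\lceil8r\rceil\Big(\frac ks\Big)^{1-p}.
\]
If $r=1/8$, this is less than one because $k<s$. Otherwise it is at most
\[
 16r\,(128r/u)^{1-p}\le2^{11}r^{2-p}u^{p-1}=2^{11-12(2-p)}\le\tfrac12 .\qedhere
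\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:penalty}}

The function $\rho$ is subadditive, and $g(\tau)=\rho(\tau)/\tau$ is positive and non-increasing.

In case i), choose $\tau<\tau'$ with $\lceil8r\rceil g(\tau')<g(\tau)$. The signal $x=\tau s\one_V$ has penalty $s\tau g(\tau)$. With $z$ from Lemma \ref{lem:rival}, the signal $\tau sz$ has the same measurements and penalty at most $\lceil8r\rceil s\tau g(\tau s/k)$. This is smaller for large $d$, since then $s/k>u/(128r)\ge\tau'/\tau$.

In case ii), let $0<g_0\le g\le g_1$. Here $L_m\asymp u$ and $L_N\asymp d$, so $\beta\le CL_m^{-1/2}$. For $0\ne z\in\ker A$ and $h=\Psi z$, inequality \eqref{eq:local} gives
\[
 \|h_S\|_1\le C\sqrt{sd/m}\,\|h\|_1<\frac{g_0}{2g_1}\|h\|_1
\]
if $C_\rho$ is large. Hence $\sum_S\rho(|h_\lambda|)<\sum_{S^c}\rho(|h_\lambda|)$. By subadditivity, adding $z$ strictly increases the penalty of any signal with coefficients supported in $S$.\qed

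\subsection{Proof of Theorem \ref{thm:upper}}

Since $L_N\ge L_m\ge\log^2L_m$, condition \eqref{eq:H} implies the hypothesis of Proposition \ref{prop:iso}. We work on the event of that proposition. Put $z=x-x^*$ and $h=\Psi z$, so that $\|Az\|_2\le2\eps$.

If $p=0$, then $h$ is $2s$-sparse, and \eqref{eq:global} gives $\|z\|_2\le C_0t\sqrt{2s\kappa}\,\|z\|_2$. The factor on the right is less than one by \eqref{eq:H}, so $z=0$.

Now let $p>0$. From \eqref{eq:tbeta} and \eqref{eq:H},
\begin{equation}\label{eq:delta}
 \kappa^{1-p}(st^2)^{1-p/2}\beta^p
 \le\Big(\frac{(\kappa L_m)^\theta\mu sL_N}{m}\Big)^{1-p/2}
 +\frac{\kappa^{1-p}\mu sL_mL_N^{1-p/2}\log^pL_m}{m}\le\delta,
\end{equation}
where $\delta=1/(16C_0^2)$, provided the absolute constant in \eqref{eq:H} is large enough.

\begin{lemma}\label{lem:interp}
Let $k_0=(2C_0\sqrt\kappa\,t)^{-2}$. For every real $0<k\le k_0$ and $p\le q\le2$,
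\[
 k^{1/2-1/q}\|h\|_q\le4C_0\sqrt\kappa\,\eps+k^{1/2-1/p}\|h\|_p .
\]
\end{lemma}

\begin{proof}
By H\"older's inequality, the left side is at most $M=\max\{k^{1/2-1/p}\|h\|_p,\|h\|_2\}$ for all $q\in[p,2]$. Using this for $q=1$ in \eqref{eq:global} gives
\[
 \|h\|_2\le\sqrt\kappa\,\|z\|_2\le2C_0\sqrt\kappa\,\eps+M/2 .
\]
So either $M\le4C_0\sqrt\kappa\,\eps$ or $M=k^{1/2-1/p}\|h\|_p$.
\end{proof}

Insert the lemma with $k=k_0$ and $q=1$ into \eqref{eq:local}. As $\beta\le2$, we obtain
\[
 \|h_S\|_2\le6C_0\eps+C_0\beta t\,k_0^{1-1/p}\|h\|_p .
\]
Together with \eqref{eq:delta} this yields
\[
 \|h_S\|_p^p\le s^{1-p/2}\|h_S\|_2^p\le6C_0s^{1-p/2}\eps^p+\tfrac14\|h\|_p^p .
\]
Since $x$ is feasible, $\|\Psi x^*\|_p^p\le\|\Psi x\|_p^p$. The triangle inequality for $\|\cdot\|_p^p$ turns this into the cone constraint
\[
 \|h\|_p^p\le2\|h_S\|_p^p+2\|\Psi_{S^c}x\|_p^p .
\]
The last two displays give $\|h\|_p\le C^{1/p}s^{1/p-1/2}\Delta$.

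Now apply Lemma \ref{lem:interp} with $k=\min\{k_0,s\}\ge s/(4C_0^2\omega)$. This proves \eqref{eq:errq}. For $q=1$ it also gives $t\|h\|_1\le2\eps+k^{1/2-1/p}\|h\|_p$, and then \eqref{eq:global} proves \eqref{eq:err2}.\qed

\subsection{Proofs of Theorem \ref{thm:sharp} and Corollary \ref{cor:jump}}

The noise will be the measurement of a comb that is only partly hidden from the samples. This comb is a cheap feasible point, and we show that every equally cheap feasible point is large.

\begin{lemma}\label{lem:noise}
For $0<p<1$ there is $b_p\in(0,1/8]$ with the following property. Let $x,q,\eps$ be as in Theorem \ref{thm:sharp}, let $r=m/(sd)\le u/256$, and suppose that
\begin{equation}\label{eq:alpha}
 1\le\alpha\le b_p\min\{(u/r)^{1/p-1},\ \beta^{-\theta},\ \sqrt r\}.
\end{equation}
With high probability there is $e$ with $\|e\|_2=2$ such that every solution of \eqref{P} for $y=Ax+e$ satisfies
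\[
 \|\Psi x^*\|_q\ge c_p\,\alpha\,(u/r)^{1-1/q}s^{1/q-1/2}.
\]
\end{lemma}

\begin{proof}
Let $S$ be the support of $\Psi x$. Condition \eqref{eq:alpha} gives $r\ge64$ and $\beta\le1$, so Proposition \ref{prop:iso} applies and we may assume \eqref{eq:local}. Take $k$ from \eqref{eq:k}. Since $L_m\asymp u$ and $L_N\asymp d$, we have $t^2\asymp1/k$.

The function $x$ has norm one and is bounded by $\sqrt s$. Bernstein's inequality and a union bound over the $n$ characters show that, with high probability,
\begin{equation}\label{eq:bern}
 \|\Psi(A^*A-\Id)x\|_\infty\le4\sqrt{d/m}=4/\sqrt{rs}.
\end{equation}
Pairing with $\Psi x$ gives $|\|Ax\|_2^2-1|\le4/\sqrt r\le1/2$.

\emph{Construction of the noise.} Put $m'=\lceil mk/(s\alpha^2)\rceil\le m$. By Lemma \ref{lem:avoid}, with high probability we can choose a subspace $H$ of index $k$ that avoids the first $m-m'$ samples and depends only on them. The number $T$ of samples in $H$ is then binomial with mean $m'/k\asymp m/(s\alpha^2)$, and this mean is at least $d$. Hence, with high probability,
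\[
 R:=2\sqrt{m/T}\asymp\alpha\sqrt s .
\]
Let $w=\pm R\one_H$, with the sign chosen so that $\langle Aw,Ax\rangle\ge0$, and put $e=Aw$. Then $\|e\|_2=2$. The signal $w$ is feasible because $\|y-Aw\|_2=\|Ax\|_2\le2$. So for any solution $x^*$, the vector $h=\Psi x^*$ satisfies
\begin{equation}\label{eq:cheap}
 \|h\|_p\le\|\Psi w\|_p=Rk^{1/p-1}.
\end{equation}

\emph{A lower bound for $\|h\|_1$.} Feasibility of $x^*$ gives $\|Ax^*\|_2\le6$ and
\[
 2\langle y,Ax^*\rangle\ge\|y\|_2^2-4\ge\|Ax\|_2^2\ge\tfrac12 .
\]
The function $x^*$ is bounded by $\|h\|_1$, so $|\langle Aw,Ax^*\rangle|\le R(T/m)\|h\|_1=4\|h\|_1/R$. With \eqref{eq:bern} and $\alpha\le\sqrt r$ we get
\begin{equation}\label{eq:quarter}
 \frac14\le\frac{\|h_S\|_1}{\sqrt s}+\Big(\frac4{\sqrt{rs}}+\frac4R\Big)\|h\|_1
 \le\frac{\|h_S\|_1}{\sqrt s}+\frac CR\|h\|_1 .
\end{equation}
Suppose that $\|h\|_1\le R$. Then \eqref{eq:local} gives $\|h_S\|_2\le C(1+\beta R/\sqrt k)$. By \eqref{eq:holder}, \eqref{eq:cheap} and \eqref{eq:alpha},
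\[
 \frac{\|h_S\|_1}{\sqrt s}\le C\,\frac{R^{1-\theta}k^{\theta/2}+R\beta^\theta}{\sqrt s}
 \le C\big(\alpha^{1-\theta}(r/u)^{\theta/2}+\alpha\beta^\theta\big)
 \le C(b_p^{1-\theta}+b_p).
\]
This is at most $1/8$ if $b_p$ is small enough, and then \eqref{eq:quarter} gives $\|h\|_1\ge cR$ with $c\le1$. The same bound is trivial if $\|h\|_1>R$.

\emph{Conclusion.} Define $\eta\in[\theta,1]$ by $1=(1-\eta)/p+\eta/q$. Then $cR\le\|h\|_p^{1-\eta}\|h\|_q^\eta$, and \eqref{eq:cheap} yields $\|h\|_q\ge c^{1/\theta}Rk^{1/q-1}$. It remains to insert $R\asymp\alpha\sqrt s$ and $k\asymp rs/u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Here $\omega\asymp st^2\asymp u/r$. By \eqref{eq:delta}, $\beta^{-\theta}\ge c_p(u/r)^{1/p-1}$. By \eqref{eq:H}, $r\ge cu^\theta$, and so
\[
 (u/r)^{1/p-1}\le C_pu^{\theta/2}\le C_p'\sqrt r .
\]
Thus $\alpha=c_p'\omega^{1/p-1}$ satisfies the upper bound in \eqref{eq:alpha} for small $c_p'$. If $\alpha\ge1$, the claim follows from Lemma \ref{lem:noise} and $\|\Psi x\|_q=s^{1/q-1/2}$. If $\alpha<1$, then $\omega$ is bounded in terms of $p$, and the claim is trivial for small $c_p$.
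\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jump}]
The positive statements follow from \eqref{eq:errq}: in i) we have $\omega=1$, and in ii) the exponent of $\omega$ is zero.

For the negative statement in i), put $r=m/(sd)$. If $r\le2^{-12}u^{\theta/2}$, stability fails at $\eps=0$ by Theorem \ref{thm:fail}. Otherwise $r\to\infty$ and $\beta\le C(u^{-1/2}+r^{-1/2}\log u)\to0$. Any constant $\alpha\ge1$ then satisfies \eqref{eq:alpha} for large $d$, provided $r/u$ is small in terms of $p$ and $\alpha$. Choose $\alpha$ large in terms of $p$ and $D$, and apply Lemma \ref{lem:noise} to $\sqrt s\,\one_V$. Stability is invariant under scaling of the signal, so the claim follows.

For the negative statement in ii), Lemma \ref{lem:rival} with $r=1/8$ gives $z\ne\one_V$ with $Az=A\one_V$ and $\|\Psi z\|_1\le1=\|\Psi\one_V\|_1$. So the comb is not the unique solution for $\eps=0$.
\end{proof}

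\subsection{Proof of Proposition \ref{prop:examples}}

i) Write $\xi=(\xi',\xi'')$, where $\xi'$ consists of the first $\log_2\kappa$ coordinates. For $\lambda\in S$ let $\psi_\lambda=\psitilde_\lambda$ run through the $s$ characters that depend only on $\xi_1,\dots,\xi_u$. The remaining elements are
\[
 \psitilde_{b,\chi}(\xi)=\one_{\{\xi'=b\}}\chi(\xi''),\qquad
 \psi_{b,\chi}=\kappa\,\psitilde_{b,\chi},
\]
where $b$ is arbitrary and $\chi$ is a character of $\xi''$ involving some coordinate beyond the $u$-th. These are dual orthogonal bases. They satisfy \eqref{eq:norm} and \eqref{eq:coh} with $\mu=1$, and $\|\Psi\one_V\|_p^p=s^{1-p}$.

Put $m_0=s\kappa^\theta/5$. By Chernoff's inequality, with the stated probability at most $2m_0/s$ samples lie in $V$ and at most $2m_0/\kappa$ lie in $\{\xi'=0\}$. Let $g$ equal $1$ at the sampled points of $V$, $-1$ at equally many unsampled points of $V$, and $0$ elsewhere. Then $Ag=A\one_V$, and $g$ lies in the span of the $\psitilde_{0,\chi}$. Parseval's identity on $\{\xi'=0\}$ and the Cauchy--Schwarz inequality give
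\[
 \|\Psi g\|_1\le\Big(\sum_\xi g(\xi)^2\Big)^{1/2}\le(4m_0/s)^{1/2}.
\]
Minimize $\|\Psi z\|_1$ over this span subject to $Az=Ag$. This linear program has at most $2m_0/\kappa$ non-trivial constraints, so it has a solution with at most that many non-zero coefficients. For this solution,
\[
 \|\Psi z\|_p^p\le(2m_0/\kappa)^{1-p}(4m_0/s)^{p/2}=2\cdot5^{p/2-1}s^{1-p}<s^{1-p}.
\]

ii) The function $f(\xi)=(-1)^{\xi_1\xi_2+\dots+\xi_{u-1}\xi_u+\xi_{u+1}}$ has mean zero and exactly $s$ non-zero Walsh coefficients, each of modulus $s^{-1/2}$. The reflection $Ug=g-\langle g,f-1\rangle(f-1)$ exchanges $f$ with the constant function $1$. Let $\Psi$ be the image of the Walsh basis under $U$. Its elements are bounded by $1+2/\sqrt s\le2$, and the signal $x=1$ has exactly $s$ non-zero coefficients.

By Lemma \ref{lem:avoid} with $r=u/256$, with high probability all samples avoid a subspace $H$ of index $k<s$ defined by the last $d-u-1$ coordinates. The signal $1-k\one_H$ has the same measurements as $x$. It is a combination of $k-1$ characters, all fixed by $U$, so it is sparser than $x$.\qed

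\section{Discussion and future work}\label{sec:discussion}

For basis pursuit, passing from all signals to one fixed signal saves a factor $\log s$ in the Walsh model. For $0<p<1$, part of this saving is lost for exact recovery and all of it is lost for stable recovery. These statements are asymptotic. They concern global minimizers, and the noise may depend on $A$. They do not say that an iteration started from the $\ell^1$-solution, such as the reweighting scheme used in \cite{Ma}, performs badly.

The following questions remain open.
\begin{itemize}
\item[--] What is the true exponent in \eqref{eq:window}? We expect $\theta/2$. A proof seems to require showing that sparse kernel vectors are essentially sums of shifted and modulated combs.
\item[--] Can the second term in \eqref{eq:H} be dropped for $0<p<1$ and arbitrary frames?
\item[--] Our lower bounds use the many subgroups of $\F_2^d$. Is there any unbounded separation between $p=1$ and $p<1$ for the Fourier basis of a cyclic group?
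\end{itemize}

\appendix
\section{Proof of Proposition \ref{prop:iso}}

Lemmas \ref{lem:words} and \ref{lem:compare} adapt the descent and compression method of Burstein, Iosevich and Krause \cite{BIK1,BIK2}, in which one potential pays for corrections at all scales. Lemma \ref{lem:signs} combines it with a chain rule argument for entropy in the spirit of Marton \cite{Marton}. The last step is the classical ghost sample argument.

We consider a matrix $B$ with rows $b_i$ and a set $\mathcal K$ in one of two cases:
\begin{itemize}
\item[(a)] $\|b_i\|_\infty\le1$, $\mathcal K$ is the unit ball of $\ell^1$ in $\R^N$, and $\Gamma=\log(2N)$;
\item[(b)] $\|b_i\|_2\le1$, $\mathcal K$ is the Euclidean unit ball, and $\Gamma=1$.
\end{itemize}

\begin{lemma}\label{lem:words}
Let $B$ have $M$ rows. To each $w\in\mathcal K$ one can assign non-empty words $\pi_0,\pi_1,\dots$ over an alphabet of $2M+1$ letters, and vectors $f^0=0,f^1,\dots\in\R^M$, such that $\pi_j$ determines $j$, $\pi_0,\dots,\pi_j$ and $f^0,\dots,f^j$, and
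\[
 \|f^j-Bw\|_\infty\le2^{-j},\qquad\sum_{j\ge0}4^{-j}|\pi_j|\le6\Gamma .
\]
Here $|\pi|$ is the length of the word $\pi$.
\end{lemma}

\begin{proof}
We maintain an approximation $w'$ of $w$, initially zero, through stages $j=0,1,\dots$. In stage $j$, as long as some $i$ and $\sigma\in\{\pm1\}$ satisfy $\sigma\langle b_i,w-w'\rangle>2^{-j}$, we write the letter $(i,\sigma)$ and update $w'$. When no such pair is left, we write a stop letter, let $\pi_j$ be everything written so far, and put $f^j=Bw'$. Stage $0$ has no updates.

In case (b), the update adds $\sigma2^{-j}b_i$ to $w'$. It lowers $\|w-w'\|_2^2$, which is initially at most one, by at least $4^{-j}$.

In case (a), write $w$ as the mean of a probability measure $\nu$ on the $2N$ signed coordinate vectors. Let $w'$ be the mean of a measure $\nu'$, initially uniform. The update multiplies $\nu'(v)$ by $\exp(\sigma2^{-j}\langle b_i,v\rangle)$ and normalizes. By Hoeffding's lemma, the relative entropy of $\nu$ with respect to $\nu'$ drops by at least
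\[
 2^{-j}\sigma\langle b_i,w-w'\rangle-4^{-j}/2\ge4^{-j}/2 .
\]
Initially it is at most $\log(2N)$.

In both cases the numbers $n_j$ of updates satisfy $\sum_j4^{-j}n_j\le2\Gamma$. Therefore
\[
 \sum_j4^{-j}|\pi_j|=\frac43\sum_j4^{-j}(n_j+1)\le6\Gamma .\qedhere
\]
\end{proof}

We will use the identity
\begin{equation}\label{eq:kraft}
 \sum_{\pi\text{ non-empty}}(4M+2)^{-|\pi|}=1 .
\end{equation}
From now on $\sigma=(\sigma_i)_{i\le m}$ denotes independent uniform signs. Given two matrices $B^+,B^-$ with $m$ rows, $B^\sigma$ is the matrix whose $i$-th row is taken from $B^{\sigma_i}$.

\begin{lemma}\label{lem:compare}
Let $B^+$ and $B^-$ both be in case (a) or both in case (b). With probability at least $1-\gamma$, all $w\in\mathcal K$ satisfy
\[
 \|B^{-\sigma}w\|_2^2\le C\big(\|B^\sigma w\|_2^2+\Gamma L_m\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:words} to all $2m$ rows. For a set $\Omega$ of rows, let $\Omega^\sigma$ and $\Omega^{-\sigma}$ be its parts in $B^\sigma$ and $B^{-\sigma}$. Since $(e^{1/4}+e^{-1})/2\le1$, independence gives $\E\exp(|\Omega^{-\sigma}|/4-|\Omega^\sigma|)\le1$. The set $\Omega_j$ of rows on which $|f^j|>2\cdot2^{-j}$ is determined by $\pi_j$. By Markov's inequality and \eqref{eq:kraft}, with probability at least $1-\gamma$ we have, for all $w$ and $j$,
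\[
 \tfrac14|\Omega_j^{-\sigma}|\le|\Omega_j^\sigma|+|\pi_j|\log(8m+2)+\log(1/\gamma).
\]
A row $b$ belongs to $\Omega_j$ if $|\langle b,w\rangle|>3\cdot2^{-j}$, and only if $|\langle b,w\rangle|>2^{-j}$. Hence
\[
 \tfrac1{36}\langle b,w\rangle^2\le\sum_{j:\,b\in\Omega_j}4^{-j}\le\tfrac43\langle b,w\rangle^2 .
\]
Multiplying the preceding inequality by $4^{-j}$ and summing over $j$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $B\in\R^{m\times N}$ be in case (a), let $P\in\R^{m\times s}$ be in case (b), and let $K\ge1$ be an integer. With probability at least $1-\gamma$, all $w\in\R^N$ and all $v$ with $\|v\|_2\le1$ satisfy
\[
 \Big|\sum_i\sigma_i(Pv)_i(Bw)_i\Big|
 \le C\|P\|\sqrt{\log(2N)}\,\|w\|_1+C\big(K\sqrt{L_m}+2^{-K}\|P\|\big)\|Bw\|_2 .
\]
\end{lemma}

\begin{proof}
Suppose that the set of sign vectors for which the claim fails has probability greater than $\gamma$. For the rest of this proof, let $\sigma$ be uniform on that set. Its Shannon entropy satisfies
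\begin{equation}\label{eq:ent}
 \mathsf H(\sigma)\ge m\log2-\log(1/\gamma).
\end{equation}
Choose $v=v(\sigma)$ that violates the claim for some $w$. Put $f=Pv$, and take $\pi_j,f^j$ from Lemma \ref{lem:words} for $P$ and $v$.

\emph{Decomposition of $f$.} Fix $J\ge1$ with $2^J\ge\sqrt m$. Let $j(i)$ be the first $j\le J$ with $|f_i^j|>2\cdot2^{-j}$, and put $j(i)=\infty$ if there is none. If $j(i)$ is finite, then $j(i)\ge1$ and $2^{-j(i)}<|f_i|\le6\cdot2^{-j(i)}$. Otherwise $|f_i|\le3\cdot2^{-J}$. For finite $j(i)$ define
\[
 g_i^0=f_i^{j(i)},\qquad g_i^k=f_i^{j(i)+k}-f_i^{j(i)+k-1}\quad(1\le k\le K),
\]
and put $g_i^k=0$ for the other $i$. Then
\begin{equation}\label{eq:g}
 |g_i^k|\le7\cdot2^{-j(i)-k},\qquad
 \|g^k\|_2\le7\cdot2^{-k}\|P\|,\qquad
 \Big\|f-\sum_{k=0}^Kg^k\Big\|_2\le2^{-K}\|P\|+3 .
\end{equation}

\emph{Revealing the signs.} Fix $k$. In stages $j=1,\dots,J$, reveal first $\pi_{j+k}$ and then, one at a time in increasing order of $i$, the signs $\sigma_i$ with $j(i)=j$. The word $\pi_{j+k}$ determines these indices and their values $g_i^k$. Let $\eta_i^k$ be the conditional mean of $\sigma_i$ just before it is revealed, and put $\eta_i^k=0$ if it is never revealed.

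For each $\lambda$, the sum $M_\lambda=\sum_i(\sigma_i-\eta_i^k)g_i^kB_{i\lambda}$ is a martingale with predictable coefficients, taken in this order. Hoeffding's lemma gives $\E\exp(\tau M_\lambda-\tau^2\|g^k\|_2^2/2)\le1$ for all real $\tau$. With \eqref{eq:g}, the usual maximal inequality yields
\begin{equation}\label{eq:mart}
 \E\max_\lambda|M_\lambda|\le7\cdot2^{-k}\|P\|\sqrt{2\log(2N)} .
\end{equation}

Next stop the procedure after stage $j$, reveal all remaining signs, and apply the chain rule for entropy. The words contribute at most $\mathsf H(\pi_{j+k})$ in total, because each determines its predecessors. A sign with conditional mean $\eta$ contributes at most $\log2-\eta^2/2$. Thus
\[
 \mathsf H(\sigma)\le\mathsf H(\pi_{j+k})+m\log2-\tfrac12\,\E\sum_{i:\,j(i)\le j}(\eta_i^k)^2 .
\]
By \eqref{eq:kraft} and Gibbs' inequality, $\mathsf H(\pi_{j+k})\le\log(4m+2)\,\E|\pi_{j+k}|$. Combining this with \eqref{eq:ent}, \eqref{eq:g} and Lemma \ref{lem:words}, we find
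\begin{equation}\label{eq:bias}
 \E\sum_i(\eta_i^kg_i^k)^2
 \le98\sum_{j=1}^J4^{-j-k}\Big(\log(4m+2)\,\E|\pi_{j+k}|+\log\frac1\gamma\Big)\le CL_m .
\end{equation}

\emph{Conclusion.} Write $\sigma_if_i=\phi_i+\zeta_i$ with $\phi_i=\sum_{k=0}^K(\sigma_i-\eta_i^k)g_i^k$. By \eqref{eq:g}, \eqref{eq:mart} and \eqref{eq:bias}, there is an absolute constant $C_1$ with
\[
 \E\|B^*\phi\|_\infty\le C_1\|P\|\sqrt{\log(2N)},\qquad
 \E\|\zeta\|_2\le C_1\big(K\sqrt{L_m}+2^{-K}\|P\|\big).
\]
By Markov's inequality, for some $\sigma$ in the failure set both quantities are at most three times these bounds. For every $w$ we have
\[
 \Big|\sum_i\sigma_if_i(Bw)_i\Big|\le\|B^*\phi\|_\infty\|w\|_1+\|\zeta\|_2\|Bw\|_2 .
\]
For $C=3C_1$ this contradicts the choice of $v(\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iso}]
We apply the last two lemmas with $\gamma'=\gamma/14$, which changes their bounds only by absolute factors. Let $A^+,A^-$ be independent copies of the measurement matrix, independent of $\sigma$. Then $A=A^\sigma$ and $A'=A^{-\sigma}$ are again independent copies. By \eqref{eq:coh} we can write
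\[
 A^\pm z=\sqrt{\mu/m}\;B^\pm\Psi z,\qquad A^\pm\Psi_S^*=\sqrt{\mu s/m}\;P^\pm,
\]
where $B^\pm_{i\lambda}=\mu^{-1/2}\langle a_i^\pm,\psitilde_\lambda\rangle$ is in case (a) and $P^\pm$ is in case (b).

Lemma \ref{lem:compare} for $B^\pm$ shows that, except with probability $\gamma'$,
\begin{equation}\label{eq:ghost1}
 \|A'z\|_2\le C\big(\|Az\|_2+t\|\Psi z\|_1\big)\quad\text{for all }z .
\end{equation}
Since $\mu sL_m\le m$, the same lemma for $P^\pm$ and $-\sigma$ shows that, except with probability $\gamma'$, all unit vectors $v$ satisfy $\|A\Psi_S^*v\|_2\le C(\|A'\Psi_S^*v\|_2+1)$. Choose $v$, depending only on $A$, to attain $\|A\Psi_S^*\|$. By isotropy and \eqref{eq:norm}, $\|A'\Psi_S^*v\|_2\le2$ with conditional probability at least $1/2$. Hence $\|A\Psi_S^*\|\le C$ except with probability $2\gamma'$. Applied to $A^+$ and $A^-$, this shows that except with probability $4\gamma'$ both $\|A^\pm\Psi_S^*\|$, and therefore also $\|A\Psi_S^*\|$, are bounded by an absolute constant.

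For every unit vector $v$,
\[
 \langle v,\Psi_S(A'^*A'-A^*A)z\rangle
 =\sum_i\sigma_i\big[(A^-\Psi_S^*v)_i(A^-z)_i-(A^+\Psi_S^*v)_i(A^+z)_i\big].
\]
Apply Lemma \ref{lem:signs} to both parts with $K=\lceil\log L_m\rceil$, so that $2^{-K}\le L_m^{-1/2}$. Except with a further probability $2\gamma'$, the right side is at most
\[
 Ct\,L_m^{-1/2}\|\Psi z\|_1+C\beta\big(\|A^+z\|_2+\|A^-z\|_2\big)
\]
for all $v$ and $z$. Now use $\|A^+z\|_2^2+\|A^-z\|_2^2=\|Az\|_2^2+\|A'z\|_2^2$, inequality \eqref{eq:ghost1}, $\beta\le2$ and $\|\Psi_SA^*Az\|_2\le C\|Az\|_2$. We conclude that with probability at least $1-7\gamma'$, both \eqref{eq:ghost1} and
\begin{equation}\label{eq:ghost2}
 \|\Psi_SA'^*A'z\|_2\le C\big(\|Az\|_2+\beta t\|\Psi z\|_1\big)\quad\text{for all }z
\end{equation}
hold.

It remains to remove $A'$. For fixed $z$, isotropy and \eqref{eq:coh} give
\[
 \operatorname{Var}\|A'z\|_2^2\le\frac\mu m\|\Psi z\|_1^2\|z\|_2^2,\qquad
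 \E\|\Psi_S(A'^*A'-\Id)z\|_2^2\le\frac{\mu s}m\|z\|_2^2 .
\]
Here $\mu/m\le t^2$ and $\mu s/m\le\beta^2$. By Chebyshev's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:ghost3}
 \|z\|_2\le\|A'z\|_2+2t\|\Psi z\|_1,\qquad
 \|\Psi_Sz\|_2\le\|\Psi_SA'^*A'z\|_2+2\beta\|z\|_2 .
\end{equation}
Together, \eqref{eq:ghost1}, \eqref{eq:ghost2} and \eqref{eq:ghost3} imply \eqref{eq:global} and \eqref{eq:local} for this $z$, with an absolute constant $C_0$.

If $A$ violates \eqref{eq:global} or \eqref{eq:local}, choose a violating $z$ depending only on $A$. Then \eqref{eq:ghost3} holds with conditional probability at least $1/2$, in which case \eqref{eq:ghost1} or \eqref{eq:ghost2} fails. So a violation has probability at most $14\gamma'=\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} G.~S. Alberti and M.~Santacesaria. Infinite dimensional compressed sensing from anisotropic measurements and applications to inverse problems in PDE. \emph{Appl. Comput. Harmon. Anal.} 50, 2021.

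\bibitem{BLLMR} J.~B{\l}asiok, P.~Lopatto, K.~Luh, J.~Marcinek and S.~Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135, 2019.

\bibitem{BIK1} W.~Burstein, A.~Iosevich and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

\bibitem{BIK2} W.~Burstein, A.~Iosevich and B.~Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025, 2026.

\bibitem{CENR} E.~J. Cand\`es, Y.~C. Eldar, D.~Needell and P.~Randall. Compressed sensing with coherent and redundant dictionaries. \emph{Appl. Comput. Harmon. Anal.} 31, 2011.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan. A probabilistic and RIPless theory of compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011. arXiv:1011.3854.

\bibitem{CS} R.~Chartrand and V.~Staneva. Restricted isometry properties and nonconvex compressive sensing. \emph{Inverse Problems} 24, 2008.

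\bibitem{GN} R.~Gribonval and M.~Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. \emph{Appl. Comput. Harmon. Anal.} 22, 2007.

\bibitem{HR} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.

\bibitem{KNW} F.~Krahmer, D.~Needell and R.~Ward. Compressive sensing with redundant dictionaries and structured measurements. \emph{SIAM J. Math. Anal.} 47, 2015.

\bibitem{KG} R.~Kueng and D.~Gross. RIPless compressed sensing from anisotropic measurements. \emph{Linear Algebra Appl.} 441, 2014.

\bibitem{LL} J.~Lin and S.~Li. Restricted $q$-isometry properties adapted to frames for nonconvex $l_q$-analysis. arXiv:1602.06399, 2016.

\bibitem{Ma} J.~Ma. Stable reconstructions for the analysis formulation of $\ell^p$-minimization using redundant systems. arXiv:1509.05512, 2015.

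\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.

\bibitem{Poon} C.~Poon. Structure dependent sampling in compressed sensing: theoretical guarantees for tight frames. \emph{Appl. Comput. Harmon. Anal.} 42, 2017.

\bibitem{WXT} M.~Wang, W.~Xu and A.~Tang. On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$). \emph{IEEE Trans. Inform. Theory} 57, 2011.

\end{thebibliography}

\end{document}
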